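# A Second Layer Makes the Perceptron Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

From a large initialization, gradient descent on a two-layer linear network with the logistic loss becomes a *quadratic perceptron algorithm* (Tyurin, 2025b). A polynomial advantage over the classical perceptron was known for one dataset with two samples. We prove that the advantage is general and exponential.

Let the inputs be isotropic log-concave and labeled by a halfspace through the origin. In $N$ rounds, constant-step SGD on a two-layer linear network makes $\tilde O(\log N)$ mistakes. This holds for every width larger than the dimension $d$ and almost every initial direction. If the first layer starts at zero, the bound in high dimension is $O(d\log N)$, which no learning algorithm can improve. On Gaussian inputs, the linear model makes $\Omega(\sqrt N)$ mistakes for every constant step size and every initialization scale. We also show that the full-batch method separates nondegenerate finite datasets in a number of steps logarithmic in the inverse margin.

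## 1 Introduction

Consider binary classification with features $b\in\mathbb R^d$, labels $y\in\{-1,1\}$ and the loss $\log(1+\exp(-y\,m(b)))$. We compare the models

$$m_{\rm lin}(b;z)=z^\top b,\qquad m_{\rm two}(b;\mathbf C,v)=v^\top\mathbf Cb,\qquad \mathbf C\in\mathbb R^{f\times d},\ v\in\mathbb R^f .$$

They represent the same functions, since $m_{\rm two}$ is the linear model with $z=\mathbf C^\top v$. Any difference in training speed therefore comes from the parameterization. Arora et al. (2018) call such a gain *implicit acceleration*. We ask how large it can be, and on which data, when both models are trained by plain gradient steps of constant size.

### 1.1 Previous work: acceleration on two samples

With large steps, gradient descent (GD) on $m_{\rm lin}$ becomes the batch perceptron (Tyurin, 2025a). Tyurin (2025b) showed that with a large initialization, GD on a bilinear model becomes a quadratic perceptron. He used this reduction to prove a separation.

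**Theorem 1.1** (Tyurin, 2025b; informal). *Give opposite labels to $(1,\dots,1)$ and $(1+\mu,1,\dots,1)$. The noisy quadratic perceptron of a convolutional model with kernel size two separates them in $\tilde O(\sqrt d/\mu)$ steps. The batch perceptron, started near zero, needs $\Omega(d/\mu)$ steps.*

The proof uses the explicit eigenvectors of two matrices of rank at most four. It gives no guarantee for other data, and the general two-layer model is left open there.

### 1.2 Contributions

♠ **Linear convergence on general data.** For every isotropic log-concave distribution, the error of $m_{\rm two}$ decreases geometrically in the number of updates (Theorem 4.1). Both layers are trained with the same constant step size. No noise, normalization or weight decay is added.

♣ **An optimal mistake bound.** If the first layer starts at zero, then $O(d\log(1/\varepsilon))$ updates give error $\varepsilon$ in high dimension (Theorem 4.3). The resulting mistake bound is optimal among all online algorithms. For both theorems, a polynomially large initialization suffices (Proposition 4.4).

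♦ **A lower bound for every tuning of the linear model.** No constant step size or initialization scale brings $m_{\rm lin}$ below $\Omega(\sqrt N)$ mistakes (Theorem 4.5).

♥ **Finite datasets.** Under two nondegeneracy conditions, the number of steps of the deterministic full-batch method grows only logarithmically with the inverse margin $1/\omega$. On a generic family of small-margin datasets, the batch perceptron needs $\omega^{-2+2/d+o(1)}$ steps or more (Section 5).

## 2 From Logistic Loss to the Online Quadratic Perceptron

Fix an unknown unit vector $u\in\mathbb R^d$, $d\ge3$. In each round we draw a fresh $b$ from a log-concave distribution with mean zero and identity covariance. We set $y=\operatorname{sign}(u^\top b)$ and $a=yb$. The round is a *mistake* if $z^\top a\le0$, and $\operatorname{err}(z)$ denotes the probability of a mistake.

Write $\theta=(\mathbf C,v)$ and $\|\theta\|^2=\|\mathbf C\|_F^2+\|v\|^2$. Run SGD with step size $\gamma$ from $\Lambda\theta_0$, where $\|\theta_0\|=1$, and divide the iterates by $\Lambda$. One round is

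$$(\mathbf C,v)\leftarrow(\mathbf C+\gamma p\,va^\top,\ v+\gamma p\,\mathbf Ca),\qquad p=\frac1{1+\exp(\Lambda^2z^\top a)} .\tag{SGD}$$

The *Online Quadratic Perceptron* is the case $\Lambda=\infty$. Here $p$ equals $1$, $\frac12$ or $0$ according to whether $z^\top a$ is negative, zero or positive. The method moves only on mistakes, so we write $\theta_t$ for the state after $t$ mistakes and $a_t$ for the next misclassified sample. Almost surely, the only tie in our results is the first step from $\mathbf C_0=0$.

## 3 Properties of the Online Quadratic Perceptron

Let $\Pi=\mathbf I-uu^\top$, and let $\varphi$ be the angle between $z$ and $u$. The upper bounds use only the following property of the distribution, together with the existence of a density.

**Lemma 3.1** (Law of a mistake). *Let $z\neq0$ and $\varphi>0$. Then $\operatorname{err}(z)\asymp\varphi$. For every $q\ne0$, conditionally on a mistake, the variable*
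$$\frac{q^\top a}{\sqrt{\|\Pi q\|^2+\varphi^2(u^\top q)^2}}$$
*has a density bounded by $Ce^{-c|x|}$.*

We split the network into its parts along and across $u$:

$$h=\mathbf Cu,\quad \mathbf B=\mathbf C\Pi,\quad \tau=u^\top z=h^\top v,\quad \zeta=\Pi z=\mathbf B^\top v .$$

We also put

$$s=\|v\|^2,\quad E=\|\mathbf B\|_F^2+s,\quad \mathbf G=\mathbf C^\top\mathbf C+s\mathbf I,\quad \mathbf H=\mathbf B^\top\mathbf B+s\mathbf I,\quad \mathbf D=vv^\top-\mathbf B\mathbf B^\top .$$

**Lemma 3.2** (One update). *For an update with $p=1$, let $g=\gamma\Pi a$, $\beta=\gamma u^\top a\ge0$ and $\ell=-\gamma z^\top a\ge0$. Then $\ell+\beta\tau=-\zeta^\top g$, and*

$$\Delta\mathbf B=vg^\top,\qquad \Delta h=\beta v,\qquad \Delta v=\mathbf Bg+\beta h,\tag{1}$$

$$\Delta z=\gamma\mathbf Ga-\gamma\ell a,\qquad \Delta\zeta=\mathbf Hg+\beta\mathbf B^\top h-\ell g,\tag{2}$$

$$\Delta\mathbf D=\beta(hv^\top+vh^\top)+\Delta v\,\Delta v^\top-\|g\|^2vv^\top .\tag{3}$$

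These identities follow by expanding the products. In (3), the terms $\mathbf Bgv^\top$ and $v(\mathbf Bg)^\top$ have canceled. This is why $\mathbf D$ moves much more slowly than the weights.

## 4 Convergence Guarantees on Log-Concave Data

Define $\lambda_0=\lambda_{\max}(v_0v_0^\top-\mathbf C_0\mathbf C_0^\top)$. If $f>d$, then $\lambda_0>0$ for almost every $\theta_0$, because $v_0$ has a component outside the range of $\mathbf C_0$. For a uniformly random direction and $f\ge2d$, this gives $\lambda_0\gtrsim1/d$ with high probability. At any width, $\lambda_0>0$ if $\|v_0\|>\|\mathbf C_0\|$.

**Theorem 4.1** (Linear convergence). *There are absolute constants $C_0,C_1$ with the following property. Let $z_0\neq0$, $\lambda_0>0$, $T\ge1$ and $\rho\in(0,\frac12)$. Suppose that*
$$K\ge\frac{C_0d}{\lambda_0}\log^2\frac{dT}\rho,\qquad 0<\gamma\le K^{-C_1}.$$
*Then, with probability at least $1-\rho$, the Online Quadratic Perceptron satisfies*
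$$\operatorname{err}(z_t)\le2\exp(-\gamma^2t/K^2)\qquad\text{for all }t\le T .$$

**Corollary 4.2.** *Let $z_0,\lambda_0,\rho$ be as above and $N\ge3$. Take $K=\frac{Cd}{\lambda_0}\log^2\frac{d\log N}{\lambda_0\rho}$ and $\gamma=K^{-C_1}$. With probability at least $1-2\rho$, the number of mistakes in $N$ rounds is at most*
$$\Big(\frac d{\lambda_0}\log\frac{\log N}\rho\Big)^{O(1)}\log N .$$

*Proof.* Theorem 4.1 applies with $T=\lceil K^2\gamma^{-2}\log(2N/\rho)\rceil$ and gives $\operatorname{err}(z_T)\le\rho/N$. A further mistake within $N$ rounds then has probability at most $\rho$. ∎

We have not optimized the exponent. For one natural initialization we obtain the sharp bound.

**Theorem 4.3** (Optimal rate). *Let the width be arbitrary, $\mathbf C_0=0$, and $\gamma=c_0/d$ for a small absolute constant $c_0$. With probability at least $1-C\exp(-cd^{1/5})$,*
$$\operatorname{err}(z_t)\le Ce^{-ct/d}\qquad\text{for all }t\le\exp(cd^{1/5}).$$
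*Consequently, if $\log\log N\le c'd^{1/5}$, there are $O(d\log N)$ mistakes in $N$ rounds, except with a further probability $1/N$.*

The limit $\Lambda\to\infty$ is not needed.

**Proposition 4.4** (Finite scale). *Put $P=N/(\gamma\rho\|z_0\|)$ in the setting of Corollary 4.2, and $P=N/(\gamma\rho)$ with any $\rho\in(0,\frac12)$ in that of Theorem 4.3. Both mistake bounds hold for (SGD) with any $\Lambda\ge P^C$, with an additional failure probability $O(\rho)$.*

For the linear model, consider

$$z\leftarrow z+\frac{\gamma\,a}{1+\exp(\Lambda z^\top a)},\qquad\gamma>0,\quad\Lambda\in(0,\infty].\tag{4}$$

This covers logistic SGD at every scale, as well as the classical perceptron.

**Theorem 4.5** (Lower bound for the linear model). *Let $b\sim\mathcal N(0,\mathbf I_d)$ with $d\ge5$. For all $\gamma$, $\Lambda$, $N$ and $z_0$, and every target with $u^\top z_0\le0$, method (4) makes at least $c\sqrt N$ mistakes in expectation in $N$ rounds.*

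The condition $u^\top z_0\le0$ holds for at least half of all targets. The next bound is essentially due to Long (1995); we include a short proof.

**Proposition 4.6** (Lower bound for all algorithms). *For Gaussian inputs, a uniformly random $u$ and $N\ge2d$, every online algorithm makes $\Omega(d\log(N/d))$ mistakes in expectation.*

**Discussion.** Taking $\rho=1/N$ in Corollary 4.2 bounds the expected number of mistakes of $m_{\rm two}$ by a power of $\log N$. The linear model makes $\Omega(\sqrt N)$ mistakes even when it is tuned with knowledge of $N$. For $N\ge d^2$, Proposition 4.6 shows that Theorem 4.3 is tight up to a constant factor.

### 4.1 Proof sketch of Theorem 4.1

**(Approach.)** For $\gamma^{-2}/\operatorname{poly}(K)$ updates, one component of $v$ stays away from zero. A Novikoff-type argument in this component produces a state with $\varphi\le\operatorname{poly}(K)\gamma$.

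**(Oscillation.)** The vector $\zeta$ now oscillates with amplitude about $\gamma E$. In the linear model the corresponding amplitude is fixed by the step size. Here it is proportional to $E$, and $E$ can shrink.

**(Dissipation.)** The quantity $E$ is not monotone. We replace $s$ in its definition by the top eigenvalue of $\mathbf D$, which is almost the same number. The new quantity $\Phi=\|\mathbf B\|_F^2+\lambda_{\max}(\mathbf D)$ satisfies

$$\Delta\Phi=-2\ell+O(\operatorname{poly}(K)\gamma^3E).$$

The oscillation forces $\ell\ge\gamma^2E/K$ at regular intervals, so $\Phi$ decays geometrically. Meanwhile $\|h\|$ never decreases.

> **High-level intuition.** Mistakes occur near the decision boundary. They push the network back and forth in every direction except $u$, and each pair of opposite pushes is a contraction of order $\gamma^2$. The first layer thus loses everything except its action on $u$. The output layer shrinks with it, which lowers the effective step size as the error falls.

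The remaining work is to show that $v$ stays aligned with $h$ and does not shrink much faster than $\mathbf B$.

## 5 Extending to Finite Datasets and Full Batches

Let $a_1,\dots,a_n$ have norm at most one, maximum margin $\omega>0$ and maximum-margin direction $u$. The full-batch Quadratic Perceptron Algorithm of Tyurin (2025b) replaces $pa$ in (SGD) by $\frac1n\sum_{i\in S_t}a_i$, where $S_t=\{i:z_t^\top a_i\le0\}$. We start it from $\mathbf C_0=0$, $\|v_0\|=1$. The first step has weight $\frac12$, as it does for GD. Define

$$\alpha=\min_{e\perp u,\ \|e\|=1}\ \max_{i:\,u^\top a_i=\omega}(-e^\top a_i),\qquad
\nu=\min_j\ \min_{k\in\{0,\dots,n\}^n,\ k_j\ge1}\Big|a_j^\top\sum_ik_ia_i\Big| .$$

The constant $\alpha$ is that of Ji and Telgarsky (2019). It is positive when the support vectors surround the direction $u$. The constant $\nu$ is positive for almost every dataset. Neither has to tend to zero with $\omega$.

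**Theorem 5.1.** *If $\alpha,\nu>0$ and $\gamma\le\alpha/(8n)$, the method finds a separator within*
$$O\Big(\frac{n^2}{\gamma^2\alpha^2}\log\frac2\omega+\frac{n^3}{\gamma^2\nu}\log\frac{2n}\alpha\Big)\quad\text{steps.}$$

The second term can be exponentially large in $n$. The theorem is a statement about the dependence on the margin.

**Proposition 5.2.** *Let $\bar a_1,\dots,\bar a_d\in u^\perp$ have norm at most $\frac12$ and form a simplex with $0$ in its relative interior. Let $a_i=\bar a_i+\omega u$. For almost every such simplex and every $\epsilon>0$, as $\omega\to0$:*

- *the quadratic perceptron with $\gamma=\alpha/(8d)$ needs $O(\log(1/\omega))$ steps;*
- *the batch perceptron started at zero needs $\Omega(\omega^{-2+2/d+\epsilon})$ steps.*

*The constants depend on the simplex and on $\epsilon$.*

## 6 Related Work

**Implicit acceleration.** The closest work is Tyurin (2025b), from which we take the perceptron limit and the question. Arora et al. (2018) explain acceleration by depth as preconditioning. Gradient flow conserves $vv^\top-\mathbf C\mathbf C^\top$ (Arora et al., 2018; Du et al., 2018). Discrete steps change it, which moves GD to flatter minima in regression (Wang et al., 2022; Beneventano and Woodworth, 2025). Our matrix $\mathbf D$ is this imbalance with the target direction removed. The division into fast oscillations and slow drift is in the spirit of Li et al. (2022) and Damian et al. (2023).

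**Fast perceptrons.** Logarithmic mistake bounds are known for specially designed algorithms. Dasgupta et al. (2009) obtain $\tilde O(d\log(1/\varepsilon))$ updates on the sphere by changing the perceptron update. They also prove a polynomial lower bound for the standard perceptron. Prescribed geometric step decay gives linear convergence on sharp problems (Goffin, 1977; Davis et al., 2019). Theorems 4.3 and 5.1 show that a second layer generates such a schedule by itself. In Theorem 4.1 the role of the step size is played by the matrix $\gamma\mathbf H$.

**Logistic loss with linear models.** Large steps are analyzed by Wu et al. (2024) and Crawshaw and Liu (2026), and large initializations by Xiao and Jia (2026). Chen and Mazumdar (2026) prove linear convergence of full-batch GD to the statistical error under Gaussian design with noisy labels. Kühn et al. (2026) derive power laws for online softmax training. Theorem 4.5 is nonasymptotic and uniform over step sizes and scales.

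## 7 Conclusion

With constant steps and a large initialization, one additional linear layer reduces the number of mistakes from polynomial to logarithmic. Our results concern fully connected two-layer linear networks and noiseless labels. Nonlinear activations, convolutions, greater depth and initializations of constant scale are not covered.

## A Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. A prime on a state variable marks its value after one step, and $\Delta x=x'-x$. We write $\hat x=x/\|x\|$. Matrix norms are spectral unless marked otherwise. Expectations of one-step quantities are conditional on the current state.

## B Proof of Lemma 3.1

We use the following fact (Lovász and Vempala, 2007, Theorem 5.14; Balcan and Long, 2013, Lemma 2). Every marginal of dimension at most three of an isotropic log-concave law has a density $\phi$ with $\phi(x)\le Ce^{-c\|x\|}$ everywhere and $\phi(x)\ge c$ for $\|x\|\le\frac19$.

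Choose orthonormal $u,e_2,e_3$ with $z\in\operatorname{span}(u,e_2)$ and $q\in\operatorname{span}(u,e_2,e_3)$. The coordinates $x$ of $a$ along these vectors have density $\phi(x)+\phi(-x)$ on $\{x_1>0\}$. A mistake means that $(x_1,x_2)$ lies in a sector of opening $\varphi$ adjacent to the line $x_1=0$. Hence $\operatorname{err}(z)\asymp\varphi$.

In this sector $x_1\le\varphi\|x\|$, so $Y=(x_1/\varphi,x_2,x_3)$ satisfies $\|Y\|\le\sqrt2\|x\|$. Its conditional density is therefore at most $C\varphi e^{-c\|Y\|}/\operatorname{err}(z)\lesssim e^{-c\|Y\|}$. The variable in the lemma is the inner product of $Y$ with a unit vector. Integrating over the two orthogonal directions proves the claim. ∎

## C Proof of Theorem 4.1

If $\varphi_0=0$, there are no mistakes. Otherwise, by (2), $\zeta_{t+1}$ is a nonzero polynomial in $a_t$ whenever $z_t\neq0$. So $\zeta_t\ne0$ almost surely for all $t\ge1$, and Lemma 3.1 applies at every step.

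Let $m=\lceil C\log(dT/\rho)\rceil$. By the choice of $C_0$, we have $K\ge m^2d$ and $K\ge1/\lambda_0$, and $K/d$ exceeds any absolute constant needed below. The symbol $O_*(x)$ denotes a quantity of norm at most $K^Cx$, where $C$ does not depend on $C_1$. We choose $C_1$ last. Thus each of the finitely many terms $O_*(\gamma)$ below is smaller than any required fixed power of $1/K$.

### C.1 The good event

Call an index $t\ge1$ *good* if

$$\|\zeta_{t-1}+\gamma\Pi\mathbf G_{t-1}a_{t-1}\|\ge\frac{2c_1\gamma E_{t-1}}d,\qquad u^\top a_t\ge c_1\varphi_t,\qquad-z_t^\top a_t\ge c_1\|\zeta_t\|.\tag{5}$$

Let $e\perp u$ be a top right singular vector of $\mathbf B_{t-1}$. Then $\|\Pi\mathbf G_{t-1}e\|=\|\mathbf B_{t-1}\|^2+s_{t-1}\ge E_{t-1}/d$. Apply Lemma 3.1 to $a_{t-1}$ with $q=\mathbf G_{t-1}e$, and to $a_t$ with $q=u$ and $q=z_t$. For a small absolute $c_1$, the index $t$ is good with probability at least $\frac12$, given the history up to $\theta_{t-1}$.

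Apply this to every second index, and apply the tail bound of Lemma 3.1 to every coordinate. With probability at least $1-\rho$:

- $\|a_t\|^2\le m^2d\le K$ for all $t\le T$;
- any $m$ consecutive indices in $[1,T]$ contain a good one.

The rest of the proof is deterministic on this event.

### C.2 Approach

Let $T_0=\lfloor\gamma^{-2}K^{-3}\rfloor$. The claimed bound exceeds one for $t\le T_0$, so assume $T>T_0$. Since

$$\Delta\|\theta\|^2=-4\ell+\gamma^2\big(\|\mathbf Ca\|^2+s\|a\|^2\big)\le\gamma^2K\|\theta\|^2,$$

we have $\|\theta_t\|^2\le2$ and $\|z_t\|\le1$ for $t\le T_0$.

Let $x_0$ be a unit eigenvector for $\lambda_0$, and put $J=(x_0^\top v)^2-\|\mathbf C^\top x_0\|^2$. Then

$$\Delta J=\gamma^2\big((x_0^\top\mathbf Ca)^2-(x_0^\top v)^2\|a\|^2\big)\ge-2\gamma^2K .$$

So $J_t\ge\lambda_0-2K^{-2}\ge K^{-2}$ for $t\le T_0$. Since $x_0^\top v$ moves by $O_*(\gamma)$ per step, it keeps its sign. We may assume $x_0^\top v_t\ge1/K$.

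Now sum $\Delta(x_0^\top h)=\gamma(x_0^\top v)(u^\top a)$ to get $\sum_{t<T_0}u^\top a_t\le3K/\gamma$. All terms are nonnegative, and at least $\gamma^{-2}K^{-4}$ indices below $T_0$ are good. Hence some good $t_0<T_0$ has $c_1\varphi_{t_0}\le3K^5\gamma$. In particular, $\tau_{t_0}>0$ and $\tan\varphi_{t_0}\le K^6\gamma$.

Up to time $T_0$, the term $\gamma\ell a$ in (2) has norm at most $\gamma^2K$, while $E\ge K^{-2}$. So (5) gives, for $t=t_0$,

$$\|\zeta_t\|\ge c_1\gamma E_{t-1}/d.\tag{6}$$

Thus $\|\zeta_{t_0}\|\ge\gamma K^{-3}$ and $\tau_{t_0}=\|\zeta_{t_0}\|/\tan\varphi_{t_0}\ge K^{-9}$. At time $t_0$ we therefore have

$$s\ge K^{-3}E,\quad\hat h^\top\hat v\ge K^{-9},\quad\|\zeta\|\le K^8\gamma E,\quad\|h\|\ge K^{-10},\quad E\le2.\tag{7}$$

### C.3 One step in the oscillating regime

Let $\mathcal R$ be the set of states with

$$s\ge K^{-5}E,\quad\hat h^\top\hat v\ge K^{-10},\quad\|\zeta\|\le K^{11}\gamma E,\quad\|h\|\ge K^{-10},\quad0<E\le3 .$$

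Consider a step from a state in $\mathcal R$. Both $\ell$ and $\beta\tau$ are nonnegative, and their sum is $-\zeta^\top g=O_*(\gamma^2E)$. Also $\tau\ge K^{-13}\|h\|\sqrt E$. Hence

$$\ell=O_*(\gamma^2E),\quad\beta h=O_*(\gamma^2\sqrt E),\quad\frac{\beta\|v\|}{\|h\|}=O_*(\gamma^2),\quad\tan\varphi=O_*(\gamma\sqrt E).\tag{8}$$

By (1), the step changes $s/E$, $\hat h^\top\hat v$ and $\log E$ by $O_*(\gamma)$, and it does not decrease $\|h\|$. By (2), $\|\Delta\zeta\|\le K\gamma E$.

**The top eigenpair.** Let $\lambda$ be the top eigenvalue of $\mathbf D$, with unit eigenvector $x$ chosen so that $x^\top v\ge0$. Testing with $\hat v$ gives $s-\|\zeta\|^2/s\le\lambda\le s$. All other eigenvalues lie in $[-\|\mathbf B\|^2,0]$. Moreover, $(\mathbf D-s\mathbf I)\hat v=-\mathbf B\zeta/\|v\|=O_*(\gamma E)$. It follows that

$$\lambda=s-O_*(\gamma^2E),\qquad x=\hat v+O_*(\gamma),\qquad\mathbf B^\top x=O_*(\gamma\sqrt E).\tag{9}$$

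In particular, $\Delta v=O_*(\gamma\sqrt E)$ and $x^\top\Delta v=O_*(\gamma^2\sqrt E)$. So (3) gives $\Delta\mathbf D=O_*(\gamma^2E)$ and

$$(\Delta\mathbf D)x=\beta\|v\|\big(h+(h^\top x)x\big)-\lambda\|g\|^2x+O_*(\gamma^3E).$$

The spectral gap is at least $\lambda$. With $^+$ denoting the pseudoinverse, first-order perturbation theory gives

$$\Delta\lambda=x^\top(\Delta\mathbf D)x+O(\|\Delta\mathbf D\|^2/\lambda),\qquad\Delta x=(\lambda\mathbf I-\mathbf D)^+(\Delta\mathbf D)x+O(\|\Delta\mathbf D\|^2/\lambda^2).$$

Therefore

$$\Delta\lambda=2\beta\tau-\lambda\|g\|^2+O_*(\gamma^3E),\qquad\Delta x=\beta\|v\|(\lambda\mathbf I-\mathbf D)^+h+O_*(\gamma^3).\tag{10}$$

**Four potentials.** Define

$$\Phi=\|\mathbf B\|_F^2+\lambda,\qquad Q=\lambda/\Phi,\qquad A=\hat h^\top x,\qquad Z=\zeta^\top\mathbf H^{-1}\zeta/E .$$

By (9), $\Phi=E(1-O_*(\gamma^2))$, $Q=s/E+O_*(\gamma)$ and $A=\hat h^\top\hat v+O_*(\gamma)$. Since $s\mathbf I\preceq\mathbf H\preceq E\mathbf I$,

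$$(\|\zeta\|/E)^2\le Z\le(E/s)(\|\zeta\|/E)^2.\tag{11}$$

**Lemma C.1.** *For a step from $\mathcal R$,*

$$\begin{aligned}
\Delta\Phi&=-2\ell+O_*(\gamma^3E),\\
\Delta Q&\ge2\beta\tau/E-K\gamma^2Q-O_*(\gamma^3),\\
\Delta A&\ge(1-A^2)\beta\tau/E-O_*(\gamma^3),\\
\Delta Z&\le-2\ell/E+2K\gamma^2 .
\end{aligned}$$

*Proof.* By (1), $\Delta\|\mathbf B\|_F^2=2\zeta^\top g+s\|g\|^2=-2\ell-2\beta\tau+s\|g\|^2$. Adding $\Delta\lambda$ from (10) gives the first line.

The second line follows from (10), $\Phi\le E$ and $\Phi'\le\Phi(1+O_*(\gamma^3))$.

For the third line, the eigenvalues of $\lambda\mathbf I-\mathbf D$ on $x^\perp$ lie in $[\lambda,E]$. Hence
$$\hat h^\top\Delta x\ge\beta\|v\|\|h\|(1-A^2)/E-O_*(\gamma^3),$$
and $\|v\|\|h\|\ge\tau$. By (1), (8) and (9),
$$x^\top\Delta\hat h=\frac{\beta\|v\|}{\|h\|}(1-A^2)+O_*(\gamma^3)\ge-O_*(\gamma^3).$$
The cross term $\Delta\hat h^\top\Delta x$ is $O_*(\gamma^4)$.

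For the fourth line, $\zeta'=\zeta+\mathbf Hg+O_*(\gamma^2E)$, while $\mathbf H$ and $E$ change by $O_*(\gamma E)$. So
$$\Delta Z=(2\zeta^\top g+g^\top\mathbf Hg)/E+O_*(\gamma^3).$$
Finally, $\zeta^\top g\le-\ell$ and $g^\top\mathbf Hg\le K\gamma^2E$. ∎

### C.4 The regime persists

We use an elementary observation. Suppose a sequence starts at or above a level $x_*$ and falls by at most $\delta$ per step. Suppose also that its net change is nonnegative over any $m$ consecutive steps taken from values below $x_*$. Then it stays at or above $x_*-m\delta$. Indeed, the steps since it was last at least $x_*$ consist of one step, some blocks of $m$ steps, and fewer than $m$ further steps.

By (7), $\theta_{t_0}\in\mathcal R$. Assume that $\theta_{t_0},\dots,\theta_t\in\mathcal R$, where $t\le T$. By (8), the term $\gamma\ell a$ in (2) is $O_*(\gamma^3E)$, so (6) holds at every good index in $[t_0,t]$. At such an index, (5) and $\tan\varphi\le2\varphi$ give

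$$\min\{\ell,\beta\tau\}\ge c_1\gamma\|\zeta\|/2\ge\gamma^2E/K.\tag{12}$$

Every block of $m\le K/2$ steps contains a good index. We apply Lemma C.1 to each potential.

- **$Q$ starts above $K^{-4}$.** In a block below this level, it gains at least $2\gamma^2/K$ and loses at most $K^{-2}\gamma^2+O_*(\gamma^3)$. So $Q_t\ge K^{-4}-O_*(\gamma^2)$.
- **$A$ starts above $K^{-9}/2$** and is positive in $\mathcal R$. In a block below this level, it gains at least $\gamma^2/(2K)$ and loses $O_*(\gamma^3)$. So $A_t\ge K^{-9}/2-O_*(\gamma^3)$.
- **$Z$ starts at or below $K^{19}\gamma^2$,** by (7) and (11). Above this level, (11) gives $\|\zeta\|\ge K^7\gamma E$, so a good step has $\ell/E\ge K^6\gamma^2$. This outweighs the increase of at most $K^2\gamma^2$ in a block. So $Z_t\le K^{20}\gamma^2$, and $\|\zeta_t\|\le K^{10}\gamma E_t$.
- **$\log\Phi$ falls by at least $\gamma^2/K$ in every block** and rises by at most $O_*(\gamma^3)$ in an incomplete block. So $E_t\le\frac52$.

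These bounds leave more room in the definition of $\mathcal R$ than one step can use, by the estimates following (8). Hence $\theta_{t+1}\in\mathcal R$, and the induction is complete.

The last item also gives, for $t_0\le t\le T$,

$$E_t\le3\exp\Big(-\frac{\gamma^2}K\Big\lfloor\frac{t-t_0}m\Big\rfloor\Big)\le4\exp(-2\gamma^2t/K^2).$$

By (8) and Lemma 3.1, $\operatorname{err}(z_t)\le\sqrt{E_t}$. ∎

## D Proof of Theorem 4.3

By induction, $\mathbf C_t=v_0w_t^\top$ and $v_t=\eta_tv_0$, where $w_1=\gamma a_0/2$, $\eta_1=1$, and

$$w'=w+\gamma\eta a,\qquad\eta'=\eta+\gamma w^\top a,\qquad z=\eta w .$$

While $\eta>0$, the number $\chi=u^\top w$ is nonnegative and nondecreasing. Put

$$r=\|\Pi w\|/\eta,\qquad L=-w^\top a/\eta,\qquad X=-(\Pi w)^\top a/\eta .$$

Then $X\ge L\ge0$, and

$$\eta'=(1-\gamma L)\eta,\qquad(1-\gamma L)^2r'^2=r^2-2\gamma X+\gamma^2\|\Pi a\|^2 .$$

Suppose $r\le\frac12$, $\gamma L\le\frac1{16}$ and $\gamma^2\|\Pi a\|^2\le\frac1{12}$. The last right-hand side is then at most $\frac13$, and $(1-\gamma L)^{-2}\le1+3\gamma L$. Therefore

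$$-2\gamma X+\gamma^2\|\Pi a\|^2\le\Delta(r^2)\le-\gamma X+\gamma^2\|\Pi a\|^2.\tag{13}$$

We may assume that $d$ is large. Let $m=d^{1/5}$ and $T=\lfloor e^{c_2m}\rfloor$ with $c_2$ small. Condition every sample on $\|\Pi a\|^2\le m^2d$ and $u^\top a\le m$, and, for $t\ge1$, on $X\le mr$. By Lemma 3.1, this changes the law of $T$ updates by at most $CTde^{-cm}$ in total variation. (For $a_0$, use the lemma with $z=-u$.) It at most doubles the densities in that lemma. Hence

$$\mathbb EL\asymp\mathbb EX\asymp r,\qquad\mathbb E\,u^\top a\gtrsim\varphi,\qquad\mathbb E\|\Pi a\|^2\asymp d .$$

Stop the process if $r>\frac12$. Until then (13) applies, and the increments of $r^2$ and $\log\eta$ are $O(m^2/d)$.

**(The ratio stays bounded.)** We have $r_1\le\frac14$. If $c_0$ is small, (13) gives $\mathbb E\Delta(r^2)\le-c/d$ for $r\in[\frac14,\frac12]$. For $r$ to exceed $\frac12$, the martingale part of $r^2$ must gain $\frac18+ck/d$ over some $k$ consecutive steps. By Azuma's inequality, for a given interval this has probability at most $e^{-cd/m^4}=e^{-cm}$. There are at most $T^2$ intervals.

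**(The output weight decays.)** We have $\mathbb E\Delta\log\eta\le-c\gamma r$ and $\mathbb E\Delta(r^2)\ge-C\gamma r+c\gamma^2d$. So for a small $c_3$, the drift of $\log\eta-c_3r^2$ is at most $-c/d$. The same Azuma bound gives $\eta_t\lesssim e^{-ct/d}$ for all $t\le T$, except with probability $Te^{-cm}$.

**(The signal survives.)** Let $t_1$ be the first time that $\eta<\frac12$ or $\chi>1$. By the previous step, $t_1\le Cd$. Before $t_1$ we have $\|w\|\le2$ and $r\le4\varphi$. Thus $\mathbb E\Delta\chi\ge c\gamma\varphi$ and $\mathbb E\Delta\eta\ge-C\gamma\varphi$.

So for a small $c_4$, the process $\chi+c_4\eta$ stopped at $t_1$ is a submartingale with increments $O(m/d)$. By Azuma's inequality, it loses at most $c_4/4$ in $Cd$ steps, except with probability $e^{-cd/m^2}$. Hence $\chi_t\ge c_4/4$ for $t\ge t_1$.

For such $t$, $\tan\varphi_t\le\eta_t/(2\chi_t)\lesssim e^{-ct/d}$. For $t\le Cd$ the claim is trivial. The mistake bound follows as in Corollary 4.2, by waiting until the error is at most $N^{-2}$. ∎

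## E Proof of Proposition 4.4

We work on the event of the relevant mistake bound and discard further events of probability $O(\rho)$. First we show that $\|z\|\ge P^{-C}$ throughout the $N$ rounds of the perceptron, apart from the initial state $\mathbf C_0=0$.

During the approach in Appendix C.2, the map $a\mapsto z_{t+1}$ on the ball $\|a\|^2\le K$ multiplies distances by at least $\gamma s-2\gamma^2\sqrt K\ge\gamma^2$. So the samples giving $\|z_{t+1}\|\le\rho\gamma^2/N$ form a set of diameter at most $2\rho/N$. By Lemma 3.1, this set has probability $O(\rho/N)$.

In $\mathcal R$, we have $\|z_{t+1}\|\ge K^{-C}\sqrt{E_{t+1}}\ge\gamma\operatorname{err}(z_t)$. In Appendix D, we have $\|z_1\|\ge\chi_1\gtrsim\gamma\rho$ and $\|z_{t+1}\|\ge\eta_t\chi_1/2\gtrsim\chi_1^2\operatorname{err}(z_t)$. With probability at least $1-\rho$, no mistake in $N$ rounds occurs at a state with error below $\rho/N$. This proves the bound on $\|z\|$.

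Since $\hat z^\top a$ has a bounded density, we may assume $|z^\top a|\ge\mu:=P^{-C}$ in all these rounds. By Markov's inequality, the product $\Gamma$ of the factors $1+\gamma\|a\|$ over all $N$ rounds is at most $e^P$.

Run (SGD) on the same samples. Both trajectories have norm at most $\Gamma$, and a first step from $\mathbf C_0=0$ is identical in both. While their margins differ by at most $\mu/2$, their weights $p$ differ by at most $e^{-\Lambda^2\mu/2}$. Their parameters then differ by at most $N\Gamma e^{-\Lambda^2\mu/2}$, and their next margins by at most $2N\Gamma^3\gamma^{-1}e^{-\Lambda^2\mu/2}$. This is below $\mu/2$ when $\Lambda$ exceeds a large enough power of $P$. By induction, all predictions agree. ∎

## F Lower Bounds

### F.1 Proof of Theorem 4.5

After rescaling $z$ and $\Lambda$, we may take $\gamma=1$. Here $z_j$ is the state in round $j$, and $z'=z+pa$ with $p=1/(1+e^{\Lambda z^\top a})$. Write

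$$z=\tau u+re,\qquad a=\xi_1u+\xi_2e+a^\perp,$$

where $r\ge0$ and $e\perp u$ is a unit vector. The variables $\xi_1,\xi_2,a^\perp$ are independent, $\xi_1$ is half-normal, and the others are standard Gaussian. The sequence $\tau_j$ is nondecreasing. For every $W>0$,

$$\tau\le W\quad\Longrightarrow\quad\operatorname{err}(z)\ge\tfrac14\min\{1,r/W\}.\tag{14}$$

Let $M$ be the expected number of mistakes. The first round gives $M\ge\frac12$. We may assume that $N$ is large and $M\le\sqrt N$.

**(Growth of $\tau$.)** Mistakes contribute $O(\operatorname{err}(z))$ to $\mathbb E\Delta\tau$, by Lemma 3.1. In other rounds, $p\le e^{-\Lambda|z^\top b|}$ and $\xi_1\le|\hat z^\top b|+|(u-\hat z)^\top b|$. Put $q(W)=\min\{1,1/(\Lambda W)\}$. Integrating gives

$$\mathbb E\Delta\tau\lesssim\operatorname{err}(z)+q(W)^2\qquad\text{when }\tau\ge W.$$

Let $W_0$ be the least $W\ge\sqrt N$ with $Nq(W)^2\le W$, and let $q_0=q(W_0)$. The step that crosses $W_0$ is at most the largest of the $N$ values of $\xi_1$, whose mean is at most $\sqrt N$. So $\mathbb E\max\{\tau_N,0\}\lesssim W_0$. Fix $W=CW_0$ such that $\mathbb P(\tau_N\le W)\ge\frac12$.

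**(Waiting for a mistake.)** We claim that from a state with $0<\varphi<\pi/2$, the expected time to the next mistake is $O(1/\sin\varphi)$.

Run the method from $z$ using its own predictions as labels. Let $\mathcal C_k$ be the set of targets consistent with the first $k$ of these labels. The true run makes no mistake in $k$ rounds exactly when $u\in\mathcal C_k$. The law of $\mathcal C_k$ is invariant under rotations fixing $z$.

Let $u_1,u_2$ be independent uniform points on the orbit of $u$ under these rotations. The orbit is a sphere of dimension $d-2\ge3$ and radius $\sin\varphi$, so $\mathbb P(\|u_1-u_2\|\le\epsilon\sin\varphi)\le\epsilon^3$. If both points lie in $\mathcal C_k$, they agree on $k$ Gaussian samples. By Cauchy–Schwarz,

$$\mathbb P(u\in\mathcal C_k)^2\le\mathbb P(u_1,u_2\in\mathcal C_k)\le\mathbb Ee^{-k\|u_1-u_2\|/\pi}\lesssim(k\sin\varphi)^{-3}.$$

Summing $\min\{1,C(k\sin\varphi)^{-3/2}\}$ over $k$ proves the claim.

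**(Renewal.)** Call a round *active* if it is a mistake or if $\tau\le0$. The first round is active, and the expected number of active rounds is at most $3M$.

Consider an active round with $\tau\le W$. If $\tau'\le0$, the next round is active. Otherwise $r'\ge p\|a^\perp\|$, and either $p\ge\frac12$ or $\tau\le0$. Hence

$$\frac1{\sin\varphi'}\le1+\frac{\tau'}{r'}\le1+\frac{2W+\xi_1}{\|a^\perp\|}.$$

Given that the round is active, this has mean $O(W)$. On the event $\{\tau_N\le W\}$, the gaps following such rounds cover all $N$ rounds. So $N\lesssim WM$, which finishes the proof if $W_0=\sqrt N$.

**(Diffusion.)** In the remaining case, $W_0=Nq_0^2$, $q_0\ge N^{-1/4}$ and $\Lambda<\infty$. The event

$$F=\{\xi_1\le q_0,\ -1\le\xi_2\le0,\ \|a^\perp\|\ge1\}$$

has probability at least $cq_0$. On $F$, if $\tau\le W$, then $\Lambda z^\top a\le C$ and so $p\ge c$. Since $r'^2=(r+p\xi_2)^2+p^2\|a^\perp\|^2$,

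$$r'\ge r+p\xi_2+\frac c{r+1}\mathbf 1_F\mathbf 1_{\tau\le W}.$$

The function $p(1-p)$ is even in $\Lambda z^\top a$ and has integral one in that variable. Gaussian integration by parts therefore gives, for $z\neq0$,

$$\mathbb E[p\xi_2]=-\Lambda r\,\mathbb E[p(1-p)]\ge-r/\|z\|\ge-\pi\operatorname{err}(z).$$

For $z=0$ this expectation vanishes. Put $\Psi=\min\{r,2N\}$. Then

$$\mathbb E\Delta\Psi\ge\frac{cq_0}{r+1}\mathbf 1_{\tau\le W}-C\operatorname{err}(z)-C\mathbf 1_{\tau>N}-Ce^{-N}.\tag{15}$$

Indeed, for $r\le N$ the truncation costs at most $\mathbb E(|\xi_2|+1-N)_+$. For $r>N$ we use $\Delta\Psi\ge-|\xi_2|$, and the fact that either $\tau>N$ or $\operatorname{err}(z)\ge\frac14$.

Since $\mathbb E\xi_1<1$, we have $\mathbb P(\tau_N>N)\le e^{-cN}$. Choose $k\in[N/2,N)$ with $\mathbb E\operatorname{err}(z_k)\le3M/N$. By (14) with $N$ in place of $W$, $\mathbb E\Psi_k\lesssim M$. Summing (15) up to $k$ gives

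$$q_0\,\mathbb E\sum_{j<N/2}\frac{\mathbf 1_{\tau_j\le W}}{r_j+1}\lesssim M .$$

Let $\bar r=32WM/N\le W$. In expectation, at least $N/4$ rounds in this sum have $\tau_j\le W$. By (14), in expectation at most $N/8$ of them have $r_j>\bar r$. Hence

$$q_0N\lesssim M(1+\bar r)\lesssim M+q_0^2M^2 .$$

It follows that $M\gtrsim\min\{q_0N,\sqrt{N/q_0}\}\ge\sqrt N$. ∎

### F.2 Proof of Proposition 4.6

Let $k=d-1$. Fix the algorithm's random choices and the first $j\ge d$ inputs. Halfspaces through the origin produce at most $2(ej/k)^k$ labelings of these inputs. So there are at most that many possible prediction rules for the next round.

The targets on which a fixed rule has error at most $\varepsilon$ lie in a cap of angular radius $2\pi\varepsilon$. Such a cap has measure at most $(2\pi\varepsilon)^k$. For $\varepsilon=k/(8\pi ej)$, these caps cover at most half of the sphere. The expected error in the next round is thus at least $\varepsilon/2$. Sum over $d\le j<N$. ∎

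## G Proofs for Finite Datasets

### G.1 Proof of Theorem 5.1

Use the notation of Appendix D, with $a$ replaced by $g_t=\frac1n\sum_{i\in S_t}a_i$. Put $\psi=\omega\chi/\eta$. While $\eta>0$, we have $\psi_1\ge\gamma\omega^2/2$ and $\psi'\ge e^{\gamma L}\psi$.

Suppose $S_t\ne\emptyset$. Each $i\in S_t$ satisfies $-(\Pi w)^\top a_i/\eta\ge\psi$. Some support vector satisfies $-(\Pi w)^\top a_i/\eta\ge\alpha r$. If that vector is not in $S_t$, then $\psi>\alpha r$. Together with $X\le r\|\Pi g\|$, this gives

$$X\ge\frac{\max\{\alpha r,\psi\}}n,\qquad L\ge\frac{\alpha r-\psi}n,\qquad\|\Pi g\|\ge\frac\alpha n.\tag{16}$$

For $r\le\frac12$, (13) gives $\Delta(r^2)\le-\gamma X+\gamma^2$. This is nonpositive when $r\ge\frac14$. Since $r_1\le\gamma/2$, we have $r\le\frac12$ and $\eta>0$ at all times. We bound three stages, assuming that the method has not stopped.

**(Geometric decay.)** By the triangle inequality, $r+r'\ge\gamma\|\Pi g\|\ge\gamma\alpha/n$. While $\psi'\le\gamma\alpha^2/(4n)$, (16) gives $L+L'\ge\gamma\alpha^2/(2n^2)$. So $\psi$ exceeds $\gamma\alpha^2/(4n)$ within $O(n^2\gamma^{-2}\alpha^{-2}\log(2/\omega))$ steps.

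**(No stalling.)** Among any $n+1$ consecutive steps, some index $j$ lies in two sets $S_{t_1}$ and $S_{t_2}$ with $t_1<t_2$. Let $\delta=\sum_{t=t_1}^{t_2}L_t$. Both $a_j^\top w_{t_1}$ and $a_j^\top w_{t_2}$ lie in $[-n\eta_{t_1}\delta,0]$. Also $\eta_t/\eta_{t_1}\in[1-\gamma\delta,1]$ on this interval. Therefore

$$n\delta\ge\gamma\Big|\sum_{t=t_1}^{t_2-1}\frac{\eta_t}{\eta_{t_1}}a_j^\top g_t\Big|\ge\frac{\gamma\nu}n-n\gamma^2\delta .$$

So $\delta\ge\gamma\nu/(2n^2)$. Hence $\psi$ reaches $2n\gamma$ within a further $O(n^3\gamma^{-2}\nu^{-1}\log(2n/\alpha))$ steps.

**(Termination.)** Once $\psi\ge2n\gamma$, (16) gives $\Delta(r^2)\le-\gamma^2$. This can happen at most $\gamma^{-2}$ times. ∎

### G.2 Proof of Proposition 5.2

All points are support vectors, and $\alpha>0$ does not depend on $\omega$. As $\omega\to0$, $\nu$ tends to its value for $(\bar a_i)$, which is positive almost everywhere. Theorem 5.1 gives the upper bound.

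Iterate $t$ of the batch perceptron is a positive multiple of $\sum_ik_ia_i$ with integers $1\le k_i\le2t$. If it separates the data, then

$$\alpha\Big\|\sum_ik_i\bar a_i\Big\|\le\omega^2\sum_ik_i\le2dt\omega^2 .$$

Fix $\epsilon'>0$. For a given $k\in\mathbb Z^d\setminus\{0\}$, the simplices with $\|\sum_ik_i\bar a_i\|\le\|k\|^{-1/(d-1)-\epsilon'}$ have measure $O(\|k\|^{-d-(d-1)\epsilon'})$. This is summable over $k$. By the Borel–Cantelli lemma, almost every simplex has a constant $\kappa>0$ with

$$\Big\|\sum_ik_i\bar a_i\Big\|\ge\kappa\|k\|^{-1/(d-1)-\epsilon'}\qquad\text{for all }k\ne0 .$$

Thus $t^{d/(d-1)+\epsilon'}=\Omega(\omega^{-2})$. Letting $\epsilon'$ tend to zero along a sequence proves the lower bound. ∎
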